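# A Weyl law for physics-informed kernels: boundary layers, rays, and exact minimax risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of a physics-informed kernel method is governed by the eigenvalues of its kernel, whose asymptotics have been available only for elliptic equations. We prove a Weyl law for every linear partial differential equation with constant coefficients, whatever its type or the multiplicity of its characteristics. The domain can be any Lipschitz domain defined by polynomial inequalities, and the design density any continuous positive function. The law has two terms. One counts layers attached to the boundary, and the other counts waves crossing the domain along characteristic rays. We deduce the exact asymptotic minimax risk of physics-informed regression. After a precomputation that does not involve the data, this risk is attained with three non-uniform fast Fourier transforms.

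## 1 Introduction

**Physics-informed kernels.** Doumèche et al. (2025) use the non-uniform fast Fourier transform (NUFFT) to train Sobolev, physics-informed, and additive kernel estimators. They give minimax rates for the first and third families. For the second, the missing ingredient is the spectrum of the kernel. The risk is controlled by the effective dimension (Doumèche et al., 2024a), which had to be estimated numerically, one equation and one domain at a time (Doumèche et al., 2024b).

Doumèche (2026) has since found the order of the risk: exact solutions are learned at the Sobolev rate of dimension $d-1$, with a matching lower bound on domains having a flat face. This exponent is the same for all equations. It does not tell whether a wave is harder to learn than a temperature field, how the shape of the domain matters, or which observations are useful.

These questions call for a Weyl law on the space of solutions. For elliptic equations, such a law was proved by Birman & Solomyak (1979) and extended to piecewise smooth domains by Suslina (1985). That theory parametrizes solutions by their boundary values. A general equation has no well-posed boundary value problem, and we know of no earlier result that covers it.

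**Contributions.** Theorem 3.1 gives the eigenvalue asymptotics for every operator with constant coefficients. The answer is computed from ordinary differential equations along boundary normals and characteristic chords. For the Laplace equation, only the boundary values of the design density count. For the wave equation in the plane, only its averages along light rays count. Under a uniform design, lower-order terms never matter.

Theorem 4.1 turns this law into the exact minimax risk and a fast estimator attaining it. In particular, it shows that the rate of dimension $d-1$ is optimal on curved domains as well.

The proof borrows the rescaling of reproducing kernels used by Berman (2004), the semiclassical measures of Gérard (1991) and Lions & Paul (1993), and the counting of samples in the spirit of Landau (1967). The passage from eigenvalues to risk follows Pinsker (1980); see Efromovich (1996) for random designs.

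## 2 Common setting

### 2.1 Regression under a differential constraint

**General assumptions.** We observe $n$ independent copies of $(X,Y)$, where:

- (i) $X$ lies in a Lipschitz domain $\Omega\subseteq[-\pi/2,\pi/2]^d$, $d\ge2$, which is semialgebraic, that is, a finite Boolean combination of polynomial inequalities;
- (ii) the density $\rho$ of $X$ is continuous and positive on $\bar\Omega$;
- (iii) $Y=f^\star(X)+\varepsilon$, with $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E(\varepsilon^2\mid X)\le\sigma^2$;
- (iv) $f^\star\in H^s(\Omega)$ for an integer $s>d/2$, and $\mathcal Df^\star=0$ in the sense of distributions, where $\mathcal D=\sum_{|\alpha|\le r}a_\alpha\partial^\alpha$ has real constant coefficients and order $r\ge1$.

Assumption (i) includes polytopes, balls, cylinders and annuli. Convexity is not required.

**The kernel.** As in Doumèche et al. (2025), smoothness is measured on the torus $\mathbb T^d=[-\pi,\pi]^d$, by $\|F\|_{H^s}^2=\int_{\mathbb T^d}(|F|^2+|\nabla^sF|^2)$. An infinite weight on their PDE penalty corresponds to the reproducing kernel Hilbert space
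$$\mathcal S=\{F\in H^s(\mathbb T^d):\ \mathcal DF=0\text{ in }\Omega\}.$$
Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of its kernel on $L^2(\mathbb P_X)$. The eigenfunctions $e_j\in\mathcal S$ are orthonormal in $L^2(\mathbb P_X)$ and orthogonal in $H^s$, with $\|e_j\|_{H^s}^2=1/\mu_j$. The effective dimension is $\mathcal N(\lambda)=\sum_j\mu_j/(\mu_j+\lambda)$.

### 2.2 Geometry of the equation

Put $D=-i\nabla$ and
$$P(\xi)=i^{-r}\sum_{|\alpha|\le r}a_\alpha(i\xi)^\alpha,\qquad p(\xi)=\sum_{|\alpha|=r}a_\alpha\xi^\alpha,\qquad\kappa=\frac{d-1}{2s}.$$
The equation reads $P(D)F=0$, and $p$ is its principal symbol.

**Boundary modes.** For a unit vector $\nu$ and $\eta\in\nu^\perp$, let
$$E(\nu,\eta)=\{g\in L^2(0,\infty):\ p(\eta+\nu D_u)g=0\}.$$
This space is finite-dimensional for almost every $\eta$. Let $\beta_l(\nu,\eta)$ be the eigenvalues on it of the quotient
$$\int_0^\infty\big|(|\eta|-\partial_u)^sg\big|^2du\ \Big/\int_0^\infty|g|^2du.$$
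They are homogeneous of degree $2s$ in $\eta$, and at least $|\eta|^{2s}$. Set $v(\nu)=\int_{\nu^\perp}\#\{l:\beta_l(\nu,\eta)\le1\}\,d\eta$.

**Ray modes.** Equip the cone $\Sigma=\{\xi\in\mathbb R^d:p(\xi)=0\}$ with the $(d-1)$-dimensional Hausdorff measure, which may vanish. For almost every $\xi\in\Sigma$, let $\Gamma(\xi)$ be the set of chords of $\Omega$ parallel to the normal of $\Sigma$ at $\xi$. A chord is a connected component of the intersection of $\Omega$ with a line. The measure $d\gamma$ sums over the chords of each line and integrates over the orthogonal hyperplane.

Fix a unit vector $e$ with $p(e)\ne0$, and parametrize chords by $z=\langle x,e\rangle$. Let $k=k(\xi)$ be the order of vanishing of $p$ at $\xi$. For almost every $\xi\in\Sigma$, exactly $k$ roots $\tau_1,\dots,\tau_k$ of $\tau\mapsto P(t\xi+\tau e)$ are $o(t)$ as $t\to\infty$.

**Lemma 2.1 (Density seen by a ray).** *For almost every $\xi\in\Sigma$ and every $\gamma\in\Gamma(\xi)$, the eigenvalues of $\int_\gamma\rho|g|^2/\int_\gamma|g|^2$ on the solutions of $\prod_{j\le k}(D_z-\tau_j)g=0$ converge as $t\to\infty$.*

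We denote the limits by $\rho_1(\xi,\gamma),\dots,\rho_k(\xi,\gamma)$. They lie between the extreme values of $\rho$ on $\gamma$. When $k=1$, $\rho_1$ is the average of $\rho$ along $x+u\nabla p(\xi)$ with weight $\exp(-2u\sum_{|\alpha|=r-1}a_\alpha\xi^\alpha)$.

## 3 Spectrum of the kernel

**Theorem 3.1 (Weyl law).** *Under Assumptions (i), (ii) and (iv), let $\nu(x)$ be the inward normal of $\Omega$, and define*
$$\mathfrak c=\frac1{(2\pi)^{d-1}}\left[\int_{\partial\Omega}\rho(x)^\kappa\,v(\nu(x))\,dx+\int_{\Sigma\cap\{|\xi|\le1\}}\int_{\Gamma(\xi)}\sum_{l=1}^{k(\xi)}\rho_l(\xi,\gamma)^\kappa\,d\gamma\,d\xi\right].$$
*Then $0<\mathfrak c<\infty$ and, as $j\to\infty$ and $\lambda\to0$,*
$$\mu_j\sim\Big(\frac{\mathfrak c}{j}\Big)^{2s/(d-1)},\qquad\mathcal N(\lambda)\sim\frac{\pi\kappa}{\sin\pi\kappa}\,\mathfrak c\,\lambda^{-\kappa}.$$

If $\rho$ is constant, every $\rho_l$ equals $\rho$, so $\mathfrak c$ depends on the equation only through $p$. Lower-order terms then affect where a mode sits along its chord, but not the number of modes.

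**Two-dimensional examples.** On $\Omega=\,]0,1[^2$, the theorem gives the following values. Here $\rho^{(1)},\rho^{(2)}$ are the marginal densities, and $\bar\rho_\gamma$ is the mean of $\rho$ on $\gamma$.

| Model | $\mathcal D$ | $\pi\,\mathfrak c$ |
|---|---|---|
| Laplace | $\partial_1^2+\partial_2^2$ | $\frac12\int_{\partial\Omega}\rho^\kappa$ |
| Heat | $\partial_1-\partial_2^2$ | $\int_0^1\big(\rho(u,0)^\kappa+\rho(u,1)^\kappa\big)du$ |
| Wave | $\partial_1^2-\partial_2^2$ | $\int\bar\rho_\gamma^{\,\kappa}\,d\gamma$, over chords parallel to a diagonal |
| Additive | $\partial_1\partial_2$ | $\int_0^1\big(\rho^{(1)}(u)^\kappa+\rho^{(2)}(u)^\kappa\big)du$ |

For the heat equation, the density at the initial time plays no role. For the additive model, the dependence between the covariates plays none, in agreement with the oracle property of Horowitz et al. (2006).

**Outline of the proof.** Put $\lambda=t^{-2s}$. The effective dimension is the integral of the diagonal of a reproducing kernel. Within distance $\mathcal O(1/t)$ of the boundary, rescaling gives the first term of $\mathfrak c$. The rest is described by a measure on $\bar\Omega\times\Sigma$.

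The main obstacles are the singular points of $\Sigma$ and the rays tangent to $\partial\Omega$. An affine-invariant counting bound (Lemma A.1) shows that they carry no mass. Near any other chord, we count solutions by matching upper and lower bounds.

## 4 Minimax regression

Suppose that $f^\star$ is the restriction of some $F\in\mathcal S$ with $\|F\|_{H^s}\le R$, and that $\rho$, $R$ and $\sigma$ are known. Inner products in this section are those of $L^2(\mathbb P_X)$.

**The estimator.** Let $w_j=(1-T^{-s}\mu_j^{-1/2})_+$, where $T$ solves
$$\frac{\sigma^2}n\sum_jw_j(1-w_j)=R^2T^{-2s}.$$
Let $N$ be the number of nonzero weights, and $m=\lceil T\log n\rceil$. Write $e_j^m$ for the Fourier truncation of $e_j$ at level $m$. Let $u_1,\dots,u_N$ be the elements of $\mathrm{span}(e_1^m,\dots,e_N^m)$ with $\langle u_j,e_l\rangle=\mathbf 1_{j=l}$ for $l\le N$. They exist for large $n$. With $n_1=\lceil\sqrt n\rceil$, set
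$$\tilde f=\sum_{j\le\log n}\Big(\frac1{n_1}\sum_{i\le n_1}Y_iu_j(X_i)\Big)e_j^m,$$
$$\hat\theta_j=\langle\tilde f,u_j\rangle+\frac1{n-n_1}\sum_{i>n_1}\big(Y_i-\tilde f(X_i)\big)u_j(X_i),\qquad\hat f_n=\sum_{j\le N}w_j\hat\theta_je_j^m.$$

**Theorem 4.1 (Exact minimax risk).** *Under Assumptions (i)–(iv), let*
$$r_n=\Big(\frac{(2s+d-1)R^2}{d-1}\Big)^{\frac{d-1}{2s+d-1}}\Big(\frac{s}{s+d-1}\cdot\frac{\mathfrak c\,\sigma^2}{n}\Big)^{\frac{2s}{2s+d-1}}.$$
*Then $\sup_{f^\star}\mathbb E\|\hat f_n-f^\star\|_{L^2(\mathbb P_X)}^2\le(1+o(1))r_n$. If $\varepsilon$ is Gaussian with variance $\sigma^2$ and independent of $X$, every estimator has maximal risk at least $(1-o(1))r_n$.*

The number of observations needed for a given accuracy is thus asymptotically proportional to $\mathfrak c$. Under the uniform design on the unit square, the wave equation requires $\sqrt2$ times as many as the heat equation.

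**Complexity.** The Fourier coefficients of the $e_j^m$ and $u_j$, and their inner products, do not depend on the data. We do not count their precomputation. Training then takes two NUFFTs to form the sums and one to evaluate $\tilde f$. The remaining products cost $\mathcal O(Nm^d)=\mathcal O(T^{2d-1}\log^dn)$, which is $o(n)$ because $T^{2s+d-1}\asymp n$ and $s>d/2$. With the NUFFT cost used by Doumèche et al. (2025), the total is $\mathcal O(n\log n)$.

## Conclusion

We have determined the asymptotic spectrum and minimax risk of physics-informed kernel regression for every scalar equation with constant coefficients. Both are governed by one geometric quantity, which counts boundary layers and characteristic rays. The results concern an exact constraint on a semialgebraic domain. Finite penalty weights, rougher boundaries and systems of equations are not treated.

## A Proofs

In A.1 and A.2, functions are complex-valued, which does not change the $\mu_j$. We extend $\rho$ to a bounded, positive, uniformly continuous function on $\mathbb R^d$, and write $b(x)=\mathrm{dist}(x,\partial\Omega)$. A quantity is *negligible* if it is $\mathcal O(t^{-N})$ for every $N$.

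We use three consequences of semialgebraic cell decomposition (Bochnak et al., 1998).

- Outside a closed semialgebraic set of dimension at most $d-2$, $\partial\Omega$ is an analytic hypersurface.
- A semialgebraic function with finitely many values is locally constant outside a closed null set.
- In any linear coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$, locally in $y$ and outside a closed null set of $y$, $\Omega$ is a finite union of *bands* $\phi_-(y)<z<\phi_+(y)$ with analytic ends. Their closures are disjoint because $\Omega$ is Lipschitz.

### A.1 Proof of Lemma 2.1

**Expansion of the roots.** Use orthonormal coordinates $\xi=(\eta,\tau)$ whose last axis is $e$. The square-free part of $P$ has a nonzero discriminant $\Delta(\eta)$ in $\tau$. If the top homogeneous part of $\Delta$ does not vanish at $\eta_0$, then $\Delta(t\eta)\ne0$ for complex $\eta$ near $\eta_0$ and large complex $t$.

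The roots of $P(t\eta,\cdot)$, divided by $t$, are bounded there and form a finite covering. They are therefore holomorphic in $(\eta,t^{-1/q})$, with $q=r!$:
$$\tau_j(t\eta)=\sum_{l\ge0}t^{1-l/q}\tau_{jl}(\eta),\qquad1\le j\le r.\tag{1}$$
Discard the real zeros of those functions $\operatorname{Im}\tau_{jl}$ and $\tau_{jl}-\tau_{j'l}$ that do not vanish identically. This removes a null set of $\eta_0$. Its preimage in $\Sigma$ is null, since up to a null set $\Sigma$ is a finite union of analytic graphs.

Near a remaining point $\xi_0=(\eta_0,\tau_0)$, $\Sigma$ is the graph of a real analytic function $\tau^0$. Exactly $k$ roots, say $\tau_1,\dots,\tau_k$, have $\tau_{j0}=\tau^0$. Up to a common real shift, they are the roots in the lemma. They satisfy $|\operatorname{Im}\tau_j|\le Ct^{1-1/q}$. Uniformly for real $\eta$ near $\eta_0$, each is of one of three types:

- *forward*, if $\operatorname{Im}\tau_j\ge t^{1/q}/C$;
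- *backward*, if $\operatorname{Im}\tau_j\le-t^{1/q}/C$;
- *neutral*, if $\operatorname{Im}\tau_j$ converges.

The forward roots form one *group*, and the backward roots another. Two neutral roots belong to the same group if their difference converges. Otherwise, its modulus tends to infinity uniformly.

For a group, relabeled $\tau_1,\dots,\tau_{k'}$, consider the divided differences of $\tau\mapsto e^{iu\tau}$,
$$V_l(u)=(iu)^{l-1}\int\exp\Big(iu\sum_{j\le l}\lambda_j\tau_j\Big)d\lambda,\qquad l\le k',$$
where the integral is over the standard simplex, of mass $1/(l-1)!$. They form a basis of the solutions of $\prod_{j\le k'}(D_u-\tau_j)g=0$, and
$$\Big(\prod_{i<j}(D_u-\tau_i)V_l\Big)(0)=\mathbf 1_{j=l}.\tag{2}$$

**Limit of the eigenvalues.** In a neutral group, the functions $e^{-iu\operatorname{Re}\tau_1}V_l$ converge locally uniformly to independent limits. By the Riemann–Lebesgue lemma, different neutral groups become orthogonal. Hence, for a continuous weight $\omega$, the Gram matrix of all neutral $V_l$ in $L^2(\gamma,\omega\,dz)$ converges uniformly in $\eta$. Its limit $M^\omega(\eta)$ is continuous in $\eta$, and $M^1$ is positive definite.

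A solution $g$ for the forward group satisfies $\prod_j(1-e^{iu\tau_j}S_u)g=0$, where $S_ug=g(\cdot-u)$. For fixed $u>0$, the factors $e^{iu\tau_j}$ tend to zero. The mass of $g$ therefore concentrates at the lower end of $\gamma$, uniformly in $g$. Backward solutions concentrate at the upper end.

All groups are thus asymptotically orthogonal. The limits $\rho_l$ are the value of $\rho$ at the lower end for each forward root, its value at the upper end for each backward root, and the eigenvalues of $M^\rho$ relative to $M^1$. ∎

### A.2 Proof of Theorem 3.1

**Reduction to a trace.** For $t\ge1$, equip $\mathcal S$ with the squared norm
$$\mathcal E_t(F)=\int_\Omega\rho|F|^2+t^{-2s}\|F\|_{H^s}^2.$$
Define $J:\mathcal S\to L^2(\mathbb R^d)$ by $JF=\mathbf 1_\Omega F$, and let $K_t(x)=\sup\{|F(x)|^2:F\in\mathcal S,\ \mathcal E_t(F)\le1\}$. Since $K_t=\sum|F_j|^2$ for any orthonormal basis, $\mathcal N(t^{-2s})=\int_\Omega\rho K_t$. We shall prove that
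$$t^{1-d}\int_\Omega\rho K_t\longrightarrow I_1+I_2,\tag{3}$$
where
$$I_1=\int_{\partial\Omega}\int_{\nu^\perp}\sum_l\frac{\rho(x)}{\rho(x)+\beta_l}\,\frac{d\eta\,dx}{(2\pi)^{d-1}},\qquad I_2=\int_\Sigma\int_{\Gamma(\xi)}\sum_l\frac{\rho_l}{\rho_l+|\xi|^{2s}}\,\frac{d\gamma\,d\xi}{(2\pi)^{d-1}}.$$
The interpolation inequalities on Lipschitz domains (Adams & Fournier, 2003, Chapter 5) give
$$\sum_{j\le s}t^{-j}\|\nabla^jF\|_{L^2(\Omega)}+t^{-d/2}\sup_\Omega|F|\le C\,\mathcal E_t(F)^{1/2}.\tag{4}$$

**Approximate solutions.** Call $F\in H^s(\mathbb T^d)$ an *approximate solution* if $P(D)F$ and each of its derivatives are negligible within distance $t^{-2}$ of $\Omega$. Such a function can be corrected into an element of $\mathcal S$, linearly, by a term that is negligible in $H^s$.

Indeed, multiply $P(D)F$ by a cutoff supported in that neighborhood and equal to one on $\Omega$. Convolve with a fundamental solution, which every nonzero $P(D)$ possesses (Hörmander, 1983, Theorem 7.3.10). Then multiply by a fixed cutoff equal to one near $\bar\Omega$, and subtract the result from $F$. The correction is negligible because distributions have finite order on compact sets.

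**A counting bound.** The next estimate is uniform over all positions, frequencies and shapes.

**Lemma A.1.** *Let $A$ be invertible, $O=x_0+A\,B(0,1)$ and $O'=\xi_0+A^{-\top}B(0,T)$. On the space of solutions in $L^2(\Omega)$,*
$$\|\mathbf 1_{O'}(D)\mathbf 1_{O\cap\Omega}\|_{\mathrm{HS}}^2\le C(1+T)^{d-1},$$
*where $C$ depends only on $\Omega$ and $r$.*

*Proof.* Let $Z$ be the product of a nonzero polynomial vanishing on $\partial\Omega$ and the quadratic polynomial defining $\partial O$. For a polynomial $u$, the function $\mathbf 1_{O\cap\Omega}Z^{r+1}u$ is a $C^r$ limit of test functions on $\Omega$, as one sees by cutting off where $|Z|$ is small. Every solution $f$ therefore satisfies
$$\int_{O\cap\Omega}f\,e^{-i\langle\xi_0,x\rangle}\,P(\xi_0-D)(Z^{r+1}u)\,dx=0.$$

The map $u\mapsto P(\xi_0-D)(Z^{r+1}u)$ is injective. Otherwise $\mathbf 1_OZ^{r+1}u$ would be a nonzero compactly supported solution of an equation with constant coefficients, which the Fourier transform forbids. This map raises degrees by a bounded amount. The moments of $\mathbf 1_{O\cap\Omega}fe^{-i\langle\xi_0,x\rangle}$ of degree at most $M$ thus range over a space of dimension at most $C(1+M)^{d-1}$.

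Take $M=\lceil 8T\rceil$. On $O\times O'$, the function $e^{-i\langle\xi-\xi_0,x-x_0\rangle}$ is within $e^{-M}$ of its Taylor polynomial of degree $M$. Our operator is therefore within Hilbert–Schmidt distance $CT^{d/2}e^{-M}\le C$ of an operator of rank at most $C(1+T)^{d-1}$. It is also a contraction, which proves the bound. ∎

Let $F$ be in the span of the $e_j$ with $\mu_j\ge t^{-2s}$, and $\|JF\|=1$. By (4) and Stein's extension operator, $F|_\Omega$ has an extension $\tilde F$ with $\|\tilde F\|+t^{-1}\|\nabla\tilde F\|\le C$. Then, for $\Lambda\ge1$,
$$1=\langle JF,\tilde F\rangle\le C\|\mathbf 1_{|D|\le\Lambda t}JF\|+C/\Lambda.$$
Fixing $\Lambda$ large and applying Lemma A.1 yields
$$\#\{j:\mu_j\ge t^{-2s}\}\le Ct^{d-1},\qquad\text{hence}\qquad\|J\|_{\mathrm{HS}}^2\le Ct^{d-1}.\tag{5}$$

**Boundary layer.** Let $x_0$ be a smooth boundary point with inward normal $\nu$. We claim that, for $u>0$,
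$$t^{-d}K_t(x_0+u\nu/t)\longrightarrow\int_{\nu^\perp}\ \sup_{g\in E(\nu,\eta)}\frac{|g(u)|^2}{\rho(x_0)\|g\|^2+\|(|\eta|-\partial_u)^sg\|^2}\ \frac{d\eta}{(2\pi)^{d-1}},\tag{6}$$
with norms in $L^2(0,\infty)$.

For the upper bound, take extremal functions $F_t$. By Poincaré's inequality, the functions $t^{-d/2}F_t(x_0+\cdot/t)$ are bounded in $H^s_{\mathrm{loc}}$. Any locally uniform limit $G$ solves $p(D)G=0$ in the half-space $H=\{\langle x,\nu\rangle>0\}$, and
$$\rho(x_0)\|G\|_{L^2(H)}^2+\|\nabla^sG\|_{L^2(\mathbb R^d)}^2\le1.$$
In particular, $G$ is in $H^s$ on every translate of $H$. For almost every $\eta$, its tangential Fourier transform $\hat G(\eta,\cdot)$ lies in $H^s(\mathbb R)$ and restricts to an element of $E(\nu,\eta)$. Moreover,
$$\|\nabla^sG\|^2=(2\pi)^{1-d}\int\|(|\eta|-\partial_u)^s\hat G(\eta,\cdot)\|_{L^2(\mathbb R)}^2\,d\eta.$$
Fourier inversion and the Cauchy–Schwarz inequality bound $|G(u\nu)|^2$ by the right side of (6).

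For the lower bound, the right side of (6) is the squared norm of the evaluation functional on the direct integral of the spaces $E(\nu,\eta)$. A dense subspace of this integral is spanned by the functions
$$\hat G(\eta,u)=\varphi(\eta)\oint\frac{\tau^je^{iu\tau}}{p(\eta+\tau\nu)}\,d\tau,\qquad0\le j<r.$$
Here $\varphi$ is smooth, with small support in the open set of full measure where $\eta\ne0$, $p(\eta+\cdot\,\nu)\not\equiv0$, and the number of roots with $\operatorname{Im}\tau>0$ is locally constant. The contour surrounds these roots within the upper half-plane.

Extend such a $\hat G$ to $u<0$ by the solution of $(|\eta|-\partial_u)^sg=0$ with matching Cauchy data. This extension decays and adds nothing to $\|\nabla^sG\|$. Replacing $p$ by $t^{-r}P(t\,\cdot)$ in the integrals gives solutions $G_t$ of the rescaled equation in $H$. They converge to $G$ in $H^s(\mathbb R^d)$, and their derivatives decay rapidly on each side of $\partial H$, uniformly in $t$.

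In the ball of radius $t^{1/4}$, the rescaled boundary is within $\mathcal O(t^{-1/2})$ of $\partial H$. Cut off $G_t(\cdot+t^{-1/4}\nu)$ to this ball and scale back. This gives an approximate solution whose energy and value have the required limits. Correcting it proves (6).

By (4), $t^{-d}K_t$ is bounded. The part of $\{b<L/t\}$ within distance $\epsilon$ of the singular boundary points has volume $\mathcal O(\epsilon L/t)$ for large $t$. Dominated convergence in (6), followed by integration in $u$, gives
$$\lim_{L\to\infty}\lim_{t\to\infty}t^{1-d}\int_{\Omega\cap\{b<L/t\}}\rho K_t=I_1.$$
Choose $L=L(t)\le\log t$ tending to infinity slowly enough. Let $\chi\in C_c^\infty(\Omega;[0,1])$ vanish for $b\le L/t$ and equal one for $b\ge2L/t$, with $|\nabla^j\chi|\le C_j(t/L)^j$. Then $t^{1-d}\int_\Omega\rho(1-\chi^2)K_t\to I_1$. By (4) and Leibniz's rule,
$$t^{-s}\|\nabla^s(\chi F)\|\le t^{-s}\|\nabla^sF\|+CL^{-1}\mathcal E_t(F)^{1/2}.\tag{7}$$

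**The interior measure.** We use the existence theorem for semiclassical measures (Gérard, 1991; Lions & Paul, 1993). If positive operators $T_t$ on $L^2(\mathbb R^d)$ have bounded traces, then along a subsequence of any sequence $t\to\infty$,
$$\operatorname{tr}\big(A(x,D/t)T_t\big)\to\int A\,d\mathfrak m\qquad\text{for all }A\in C_c^\infty(\mathbb R^{2d}),$$
where $\mathfrak m$ is a finite positive measure. Apply this to $T_t=t^{1-d}\chi JJ^*\chi$.

Splitting the eigenbasis at $\mu_j=(\Lambda t)^{-2s}$ and using (5) and (7) gives
$$\|\mathbf 1_{|D|>\Lambda t}\,\chi J\|_{\mathrm{HS}}^2\le C\Lambda^{d-1-2s}t^{d-1}.$$
No mass escapes to infinity, so $t^{1-d}\int\rho\chi^2K_t\to\int\rho\,d\mathfrak m$. To obtain (3), it remains to show that $\int\rho\,d\mathfrak m=I_2$.

Let $\zeta\in C_c(\mathbb R^d)$ and $\psi\in C_c^\infty(\mathbb R^d)$ be real. The commutator $[\chi,\psi(D/t)]$ has norm $\mathcal O(1/L)$, so
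$$t^{1-d}\|\zeta\chi\psi(D/t)J\|_{\mathrm{HS}}^2=t^{1-d}\int\zeta^2\chi^2K_t^\psi\longrightarrow\int\zeta^2\psi^2d\mathfrak m,\tag{8}$$
where $K_t^\psi(x)=\sup_{\mathcal E_t(F)\le1}|\psi(D/t)JF(x)|^2$.

The distribution $P(D)JF$ is supported on $\partial\Omega$. For $\psi_1$ in a bounded subset of $C_c^\infty$ and $\mathcal E_t(F)\le1$, this implies
$$|t^{-r}\psi_1(D/t)P(D)JF(x)|\le C_Nt^{d/2}(1+tb(x))^{-N}.\tag{9}$$
To see it, cut off the convolution kernel within distance $b(x)/2$ of $x$ when $tb(x)\ge1$, move $P(D)$ onto the kernel, and apply Cauchy–Schwarz.

If the support of $\psi$ misses $\Sigma$, take $\psi_1=\psi/(t^{-r}P(t\,\cdot))$. Since $|\{b<u\}|\le Cu$ for bounded $u$, we get $\int\chi^2K_t^\psi=o(t^{d-1})$. Thus $\mathfrak m$ is carried by $\bar\Omega\times\Sigma$.

If $\zeta$ is supported in an open ellipsoid $O$, then $\zeta\psi(D/t)(1-\mathbf 1_O)\to0$ in norm. Lemma A.1 and (8) therefore give
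$$\mathfrak m(O\times O')\le CT^{d-1}\tag{10}$$
for the ellipsoids of that lemma. In particular, the $\xi$-marginal of $\mathfrak m$ is absolutely continuous on $\Sigma$. On each graph composing $\Sigma$, we may write $\mathfrak m=\int\mathfrak m_\xi\,d\eta$, with measures $\mathfrak m_\xi$ on $\bar\Omega$.

**Localization near a chord.** Fix $\xi_0\ne0$ as in A.1, and put $c_0=|\xi_0|^{2s}$. We may assume that it is a Lebesgue point of $\xi\mapsto\int\zeta\,d\mathfrak m_\xi$ for every continuous $\zeta$.

Apply the sh ear $x=(y-z\nabla\tau^0(\eta_0),z)$. It preserves volume, $\eta$ and $\operatorname{Im}\tau_j$. In the new coordinates, $\nabla\tau^0(\eta_0)=0$ and the chords of $\Gamma(\xi_0)$ are vertical.

Let $B$ be the cube of side $\delta$ centered at $\eta_0$. Over $B$, the graph of $\tau^0$ has height $\mathcal O(\delta^2)$. Apply (10) to an ellipsoid containing $\bar\Omega\cap\{|y-y_0|<\epsilon\}$, with $T=C\epsilon\delta$, and let $\delta\to0$. This gives
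$$\mathfrak m_{\xi_0}(|y-y_0|<\epsilon)\le C\epsilon^{d-1}.$$
The $y$-marginal of $\mathfrak m_{\xi_0}$ is thus absolutely continuous, and only the bands matter.

Fix a band, and a point $y_0$ of its base with chord $\gamma$. For a cube $Q$ centered at $y_0$, let $\mathcal C$ be the closed part of the band over $Q$. We shall prove that, as $Q$ shrinks,
$$\frac1{|Q|}\int_{\mathcal C}\rho\,d\mathfrak m_{\xi_0}\longrightarrow(2\pi)^{1-d}\sum_{l\le k}\frac{\rho_l(\xi_0,\gamma)}{\rho_l(\xi_0,\gamma)+c_0}.\tag{11}$$
Since $dy\,d\eta=d\gamma\,d\xi$, Lebesgue differentiation then gives $\int\rho\,d\mathfrak m=I_2$.

We first choose $Q$ small, then $\epsilon$ small, then $\delta$ small in terms of both, and finally let $t\to\infty$. Dilations of cubes are concentric. Extend $\phi_\pm$ from $2Q$ to bounded smooth Lipschitz functions, and set
$$\ell=t^{-1+1/(4q)},\quad w=t^{-1+1/(2q)},\quad h=t^{-1+3/(4q)},\quad M=|Q|\Big(\frac{t\delta}{2\pi}\Big)^{d-1}.$$
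Thus $1/t\ll\ell\ll w\ll h$ and $h\operatorname{Im}\tau_j\to0$. Tile $\mathbb R^{d-1}$ by cubes $I$ of side $\ell$, with centers $y_I$.

Choose two cutoffs with values in $[0,1]$:

- $\psi$ equals one near $B\times[\tau_0-\delta/2,\tau_0+\delta/2]$, and is supported in $(1+\epsilon)B\times[\tau_0-\delta,\tau_0+\delta]$;
- $\zeta$ equals one on $\mathcal C$, is supported over $(1+\epsilon)Q$, and vanishes on the other bands.

We estimate the operator $\mathcal X=\zeta\chi\psi(D/t)J$.

**Propagation.** On functions with $\eta$-spectrum in $t(2B)$, put
$$\mathcal L_j=D_z-\tau_j(D_y),\qquad\mathcal L=\mathcal L_1\cdots\mathcal L_k,\qquad U_j(u)=e^{iu\tau_j(D_y)}.$$
Multipliers in $D_y$ are cut off smoothly to $t(4B)$. There, (1) gives $|\nabla\tau_j|\le C\delta$ and $|\partial^\alpha\tau_j|\le C_\alpha t^{1-|\alpha|}$.

Suppose that $u=\sum|u_j|$ is bounded and $\operatorname{Im}\sum u_j\tau_j\ge-C$. The convolution kernel $\mathcal K$ of $\prod_jU_j(u_j)$ then satisfies
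$$\|\mathcal K\|_\infty+\|\mathcal K\|_2^2\le Ct^{d-1},\qquad|\mathcal K(y)|\le C_Nt^{d-1}(1+t|y|)^{-N}\ \text{ if }|y|\ge C_0\delta u,\tag{12}$$
where $C_0$ does not depend on $\delta$. The last bound follows by integrating by parts in $\eta/t$. The derivative of the phase in the direction of $y$ has modulus at least $t|y|/2$, and its higher derivatives are $\mathcal O_\delta(t|y|)$. Derivatives of $\mathcal K$ obey the same bounds up to powers of $t$.

Let $T_j(u)g(\cdot,z)=U_j(-u)g(\cdot,z+u)$. Then $\partial_uT_j(u)=iT_j(u)\mathcal L_j$, so
$$\prod_{j\le k}(T_j(u)-1)g=i^k\int_{[0,u]^k}T_1(u_1)\cdots T_k(u_k)\,\mathcal Lg\ du_1\cdots du_k.\tag{13}$$
Evaluate this at a point $x$ within $\mathcal O(w)$ of the lower end of the band, and average over $u\in[h,2h]$. One term on the left is $\pm g(x)$. By (12), the others involve only values of $g$ inside the band, up to a negligible multiple of $\|g\|_\infty$. By Cauchy–Schwarz, they are at most $C(t^{d-1}/h)^{1/2}$ times the $L^2$ norm of $g$ on the band. Negative $u$ gives the same statement at the upper end.

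**Upper bound.** Let $g=\psi(D/t)JF$ with $\mathcal E_t(F)\le1$. On the support of $\psi$, the other $r-k$ factors of $t^{-r}P(t\,\cdot)$ stay away from zero. Hence (9) gives
$$|\mathcal Lg(x)|\le C_Nt^{k+d/2}(1+tb(x))^{-N}.\tag{14}$$

First take $x\in\Omega$ within $\mathcal O(w)$ of an end, and let $u'=\sum|u_j|$. In (13), points at horizontal distance at most $c(b(x)+u')$ from $x$ have distance at least $c(b(x)+u')$ from $\partial\Omega$, for a small $c$ independent of $\delta$. At the other points, (12) applies. The integrand is therefore $\mathcal O(t^{k+d/2}(1+tb(x)+tu')^{-N})$ for every $N$. It follows that
$$K_t^\psi(x)\le Ct^{d-1}/h+Ct^d(tb(x))^{-4}.$$
These points contribute $\mathcal O(t^{d-1}(w/h+L^{-3}))=o(M)$ to $\|\mathcal X\|_{\mathrm{HS}}^2$.

For the remaining points, define, for $0\le j\le k$,
$$Q_j=(1+(k+1-j)\epsilon)Q,\qquad\mathcal C_j=\{y\in Q_j,\ \phi_-+(j+1)w<z<\phi_+-(j+1)w\},$$
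and $g_j=\mathcal L_{j+1}\cdots\mathcal L_kg$. By (14), $g_0$ is negligible on $\mathcal C_0$.

*Claim.* If $g_{j-1}$ is negligible on $\mathcal C_{j-1}$, then $(1+C\epsilon)M$ linear conditions on $F$ suffice to make $g_j$ negligible on $\mathcal C_j$.

Suppose that $\tau_j$ is forward or neutral; the backward case is symmetric. Put $\phi=\phi_-+(j+\frac12)w$, and let $Q'$ be the cube midway between $Q_j$ and $Q_{j-1}$. For each tile $I$ meeting $Q'$, impose
$$g_j(a,\phi(y_I))=0\qquad\text{for all }a\in(1+2\epsilon)I\cap\frac{2\pi}{(1+2\epsilon)t\delta}\mathbb Z^{d-1}.$$
There are at most $(1+C\epsilon)M$ conditions. The lattice oversamples the spectrum of $g_j$, so Shannon's formula holds with a Schwartz kernel. Thus $g_j(\cdot,\phi(y_I))$ is negligible on $(1+\epsilon)I$.

Apply Duhamel's formula to $\mathcal L_jg_j=g_{j-1}$, upward and downward over a distance $\mathcal O(\ell)$. By (12), the horizontal spread is $\mathcal O(\delta\ell)\ll\epsilon\ell$. Hence $g_j$ is negligible on the whole strip $\{y\in Q',\ |z-\phi(y)|\le3\ell\}$.

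Let $\vartheta$ be a smooth function of $(z-\phi(y))/\ell$, equal to zero below $-1$ and one above $1$. Then
$$\mathcal L_j(\vartheta g_j)=\vartheta g_{j-1}+(D_z\vartheta)g_j+[\vartheta,\tau_j(D_y)]g_j.$$
The kernel of $\tau_j(D_y)$ is negligible beyond any fixed fraction of $\ell$. Up to negligible errors, the last two terms therefore involve only values of $g_j$ in the strip. All three terms are thus negligible when $z<\phi_+(y)-jw$ and $y$ lies in a fixed compact subset of the interior of $Q'$.

The function $\vartheta g_j$ vanishes for low $z$, and its $\eta$-spectrum lies in $t(2B)$ up to a negligible error. Duhamel's formula gives, again up to a negligible error,
$$\vartheta g_j(\cdot,z)=i\int_{-\infty}^zU_j(z-z')\,\mathcal L_j(\vartheta g_j)(\cdot,z')\,dz'.$$
At a point $(y,z)\in\mathcal C_j$, only the cone $|y'-y|\le C_0\delta(z-z')+\ell$ matters, by (12). For small $\delta$, this cone lies in the region where the source is negligible. The claim follows.

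Consequently, $g$ is uniformly negligible on $\mathcal C_k$ when $F$ lies in a subspace of codimension at most $k(1+C\epsilon)M$. That subspace contributes $o(M)$ to $\|\mathcal X\|_{\mathrm{HS}}^2$.

For every $F$, commuting $\psi(D/t)$ with $\chi$ and $\sqrt\rho$, and using (7), gives
$$\|(\rho+c_0)^{1/2}\mathcal XF\|^2\le(1+C\delta+o(1))\,\mathcal E_t(F).$$
We conclude that, for large $t$,
$$\|\rho^{1/2}\mathcal X\|_{\mathrm{HS}}^2+c_0\|\mathcal X\|_{\mathrm{HS}}^2\le k(1+C\epsilon)M.\tag{15}$$

**Lower bound.** Now use the lattice of spacing $2\pi/((1-\epsilon)t\delta)$. Keep its points $a\in(1-\epsilon)I$, for the tiles $I\subseteq(1-\epsilon)Q$. There are $(1+\mathcal O(\epsilon))M$ of them.

Choose $\varphi_a(y)=\varphi(t(y-a))$, with $\varphi$ a Schwartz function whose spectrum lies in $B$, such that $\varphi_a(a')=\mathbf 1_{a=a'}$ on the lattice. A modulated product of cardinal sines, multiplied by a Schwartz function of small bandwidth, will do.

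For each group of roots, form the exact solutions $V_l(z-z_a)\varphi_a(y)$, where $V_l$ acts as a multiplier in $D_y$ and
$$z_a=\phi_-(y_I)+w\ \text{ (forward)},\qquad z_a=\phi_+(y_I)-w\ \text{ (backward)},\qquad z_a=0\ \text{ (neutral)}.$$
Cut them off smoothly beyond a fixed large value of $|z|$. Also cut off the forward ones for $z-z_a$ between $-h$ and $-h/2$, and the backward ones between $h/2$ and $h$. Let $W_+$, $W_-$ and $W_0$ be the resulting forward, backward and neutral spans, and let $W$ be their sum.

By (12), each generator is negligible, with its derivatives, outside the cone
$$|y-a|\le C_0\delta|z-z_a|+\epsilon\ell/8.$$
In particular, it is negligible for $y\notin(1-\epsilon/2)Q$. Its images under $\mathcal L$ and $P(D)$ are negligible on $\{\phi_--3w<z<\phi_++3w\}$, because the cutoffs are constant where this region meets the cone.

*Forward and backward spaces.* Let $G\in W_+$ have coefficient vector $c$, and consider the values $(\prod_{i<j}\mathcal L_iG)(a,z_a)$, with indices in the forward group. By (2), the generators of the same tile contribute exactly the corresponding coefficient. Those of another tile $I'$ contribute negligibly, since
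$$|a-a'|_\infty\ge\epsilon|y_I-y_{I'}|_\infty,\qquad|z_a-z_{a'}|\le C|y_I-y_{I'}|_\infty.$$

Up to a negligible multiple of $|c|$, these values are bounded by a power of $t$ times $C^k$ norms of $G$ on balls of radius $\ell$ inside $\mathcal C$. Interpolating between $L^2$ and $H^{2k+2d}$ gives $|c|\le t^C\|G\|_{L^2(\mathcal C)}^{1/2}|c|^{1/2}$. Hence
$$|c|\le t^{C}\|G\|_{L^2(\mathcal C)}.\tag{16}$$
Since $\operatorname{Im}\tau_j\ge t^{1/q}/C$, every normalized $G\in W_+$ is then negligible at any fixed distance above $\max_Q\phi_-$. The symmetric statements hold for $W_-$.

*Neutral space.* An element of $W_0$ is $G=\sum_lV_l(z)f_l$ on the band, with $f_l\in\mathrm{span}(\varphi_a)$ and $l$ running over all neutral generators. Its horizontal slices have squared norm at most $C\sum\|f_l\|^2$. By Plancherel's theorem and A.1, for a continuous weight $\omega(z)$,
$$\int_{\mathbb R^{d-1}\times\gamma}\omega|G|^2=\sum_{l,l'}M^\omega_{ll'}(\eta_0)\langle f_l,f_{l'}\rangle+o_*(1)\sum_l\|f_l\|^2.$$
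Here $o_*(1)$ denotes a quantity that vanishes when successively $t\to\infty$, $\delta\to0$, $\epsilon\to0$ and $Q$ shrinks.

By the slice bound, replacing $\mathbb R^{d-1}\times\gamma$ by $\mathcal C$, and $\rho(y_0,z)$ by $\rho(y,z)$, causes relative errors $o_*(1)$. The same bound shows that $W_0$ has relative mass $o_*(1)$ where $W_\pm$ concentrate.

The three spaces are therefore almost orthogonal, with or without the weight $\rho$. As the neutral coefficients are the values $f_l(a)$, (16) holds on all of $W$. Moreover, the eigenvalues of $\int_{\mathcal C}\rho|G|^2/\int_{\mathcal C}|G|^2$ on $W$ are $\rho_l+o_*(1)$, each repeated $(1+\mathcal O(\epsilon))M$ times.

*Passage to exact solutions.* Apply (13) to $G\in W$. By (16), the source term is negligible relative to $\|G\|_{L^2(\mathcal C)}$. Over $Q$ and within vertical distance $2w$ of either end, on both sides of it,
$$|G(x)|^2\le Ct^{d-1}h^{-1}\|G\|_{L^2(\mathcal C)}^2.$$
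The restriction of $W$ to these layers has squared Hilbert–Schmidt norm $\mathcal O(t^{d-1}w/h)$. It therefore has norm $o(1)$ on a subspace $W'$ of codimension $o(M)$.

Multiply $G\in W'$ by a smooth cutoff supported over $Q$ in $\{\phi_--2w<z<\phi_++2w\}$. Take it equal to one over $(1-\epsilon/2)Q$ when $\phi_--w<z<\phi_++w$, with derivatives of order $j$ bounded by $C_jw^{-j}$. The product is an approximate solution.

Up to a negligible error in $H^s$, its spectrum lies where $\psi(\cdot/t)=1$. This follows by integrating by parts in the formula for $V_l$, because $\tau_j(t\eta)=t\tau^0(\eta)+o(t)$ and all cutoffs vary at scales at least $w$. Its correction $F\in\mathcal S$ thus satisfies
$$\|\mathcal XF-\mathbf 1_{\mathcal C}G\|=o(1)\|G\|_{L^2(\mathcal C)},\qquad\mathcal E_t(F)\le(1+C\delta+o(1))\int_{\mathcal C}(\rho+c_0)|G|^2.$$
By the min–max principle,
$$\frac{\|\rho^{1/2}\mathcal X\|_{\mathrm{HS}}^2}M\ge\sum_l\frac{\rho_l}{\rho_l+c_0}-o_*(1),\qquad\frac{c_0\|\mathcal X\|_{\mathrm{HS}}^2}M\ge\sum_l\frac{c_0}{\rho_l+c_0}-o_*(1).$$
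The two sums add up to $k$. By (15), both inequalities are equalities up to $o_*(1)$. Using (8) and the Lebesgue point property of $\xi_0$, we obtain (11), and hence (3).

**Conclusion.** The $\beta_l$ are homogeneous of degree $2s$, and the $\rho_l$ of degree zero. Radial integration gives $I_1+I_2=\mathfrak c\,\pi\kappa/\sin(\pi\kappa)$, which is the formula for $\mathcal N$. By (5), $\mathfrak c$ is finite.

If $\Sigma$ has positive measure, the ray term is positive. Otherwise, for every $\nu$, the polynomial $p(\eta+\cdot\,\nu)$ has no real root for almost every $\eta$. Its roots come in conjugate pairs, so $v(\nu)>0$ unless $\partial_\nu p\equiv0$. Such directions lie in a proper subspace, and the normals of a bounded domain cannot almost all lie in one, by the divergence theorem. Hence $\mathfrak c>0$.

Finally, for $0<\kappa<1$, Karamata's theorem for Stieltjes transforms (Bingham et al., 1987, Theorem 1.7.4) states that
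$$\sum_j\frac{\mu_j}{\mu_j+\lambda}\sim\frac{\pi\kappa}{\sin\pi\kappa}\,\mathfrak c\lambda^{-\kappa}\quad\Longleftrightarrow\quad\#\{j:\mu_j\ge\lambda\}\sim\mathfrak c\lambda^{-\kappa}.$$
This gives the asymptotics of $\mu_j$. ∎

### A.3 Proof of Theorem 4.1

Norms and inner products are those of $L^2(\mathbb P_X)$ unless indicated. With $\theta_j=\langle f^\star,e_j\rangle$, the class is the ellipsoid $\sum\theta_j^2/\mu_j\le R^2$. Theorem 3.1 gives
$$\sum_jw_j\sim\frac{s\,\mathfrak c\,T^{d-1}}{s+d-1},\qquad\sum_jw_j(1-w_j)\sim\frac{s(d-1)\,\mathfrak c\,T^{d-1}}{(s+d-1)(2s+d-1)}.$$
Solving for $T$, we find $T^{2s+d-1}\asymp n$ and
$$R^2T^{-2s}+\frac{\sigma^2}n\sum_jw_j^2=\frac{\sigma^2}n\sum_jw_j\sim r_n.\tag{17}$$

**Truncation.** For every $F$, one has $\|F-F^m\|\le Cm^{-s}\|F\|_{H^s}$. The maps $c\mapsto\sum_{j\le N}c_j(e_j^m-e_j)$, and consequently $c\mapsto\sum_{j\le N}c_j(u_j-e_j)$, have norm $\mathcal O((T/m)^s)=o(1)$. In particular, the $u_j$ exist.

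Writing $f_{>N}=\sum_{j>N}\theta_je_j$, we have
$$\langle f^\star,u_j\rangle-\theta_j=\langle f_{>N},u_j-e_j\rangle.$$
Since $\|f_{>N}\|\le RT^{-s}$, this vector has Euclidean norm $o(T^{-s})$.

**Pilot estimator.** The coefficients of $\tilde f$ have polynomially small mean squared errors, while $\|e_j\|_{H^s}$ is polylogarithmic for $j\le\log n$. By (4), $\sum_{j>\log n}\theta_je_j$ tends to zero uniformly on $\Omega$. Fourier truncation costs at most $Cm^{d/2-s}\|\cdot\|_{H^s}$ in supremum norm. Hence $\mathbb E\sup_\Omega|\tilde f-f^\star|^2\to0$, uniformly over the class.

**Bias and variance.** Given the first $n_1$ observations, $\hat\theta_j$ has mean $\langle f^\star,u_j\rangle$. Therefore
$$\operatorname{Var}\hat\theta_j\le\frac{\big(\sigma^2+\mathbb E\sup_\Omega|\tilde f-f^\star|^2\big)\|u_j\|^2}{n-n_1}=(1+o(1))\frac{\sigma^2}n.$$
Also $(1-w_j)^2\le T^{-2s}/\mu_j$ for every $j$. By (17), the function $\bar f=\sum w_j\hat\theta_je_j$ has risk at most $(1+o(1))r_n$.

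Moreover,
$$\mathbb E\|\bar f\|_{H^s}^2\le2R^2+2T^{2s}\sum_{j\le N}\mathbb E(\hat\theta_j-\theta_j)^2=\mathcal O(1).$$
Thus $\mathbb E\|\hat f_n-\bar f\|^2=\mathcal O(m^{-2s})=o(r_n)$, which proves the upper bound.

**Lower bound.** Fix $\epsilon\in\,]0,1[$. Give $\theta_1,\dots,\theta_N$ independent centered Gaussian priors with variances
$$v_j=(1-\epsilon)\frac{\sigma^2}n\,\frac{w_j}{1-w_j},$$
and set the other coefficients to zero. The empirical Gram matrix $\hat G$ of $e_1,\dots,e_N$ has the identity as its expectation. By convexity of the trace of the inverse, the Bayes risk satisfies
$$\mathbb E\operatorname{tr}\big(\operatorname{diag}(v_j^{-1})+n\hat G/\sigma^2\big)^{-1}\ge\sum_j(v_j^{-1}+n/\sigma^2)^{-1}\ge(1-\epsilon)\frac{\sigma^2}n\sum_jw_j.$$

We have $\sum v_j/\mu_j=(1-\epsilon)R^2$ and $\max_jv_j/\mu_j=\mathcal O(T^{1-d})$. By a Chernoff bound, the prior leaves the ellipsoid with probability at most $\exp(-c_\epsilon T^{d-1})$.

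Any estimator can be projected onto the ellipsoid without increasing its risk there. By Cauchy–Schwarz, the exceptional event then contributes $o(r_n)$ to its Bayes risk. Using (17) and letting $\epsilon\to0$ completes the proof. ∎
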